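# A Converse to the PAC-Bayes Sample-Compression Theorem and the Optimal Trade-off Between Errors, Examples and Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes bound for sample-compressed classifiers depends on the training errors, on the compression size $k$, and on the divergence $K$ between posterior and prior. We determine the optimal trade-off between these quantities. For binary classes of VC dimension $d$ whose concepts may be partial, the smallest empirical Gibbs risk that can be guaranteed on long realizable samples is of order

$$\frac dk\,2^{-\Theta\left(\min\{\sqrt{K/d},\;k/d\}\right)}.$$

The same law governs multiclass learning. We also show that every such binary class has a sample-compression prior that leaves out a quarter of the examples and gives weight at least $2^{-d}$ to consistent classifiers. Bounded PAC-Bayes compression thus characterizes learnability in settings where ordinary compression is known not to. The construction yields a classifier of risk at most $(d^{1/3}+\ln^{1/3}(1/\delta))^3/m$ from $m$ examples. As a result, the sample complexity of realizable PAC learning is $(1+o(1))(d+\ln(1/\delta))/\varepsilon$ whenever one of the two terms dominates. Finally, for priors that treat all positions alike, stochastic selection improves the worst-case risk bound by a factor $\Theta(\ln^2(m/d))$ over the selection of a single sample-compressed classifier.

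**Keywords:** PAC-Bayes, sample compression, sample complexity, partial concept classes, multiclass learning

## 1. Introduction

A classifier that can be rebuilt from a few training examples and a short message has a risk close to its training error (Littlestone and Warmuth, 1986). Laviolette and Marchand (2007) extended this principle to stochastic averages of such classifiers. Their bound involves the training errors, the compression size, and the Kullback-Leibler divergence from a prior. They wanted to know how much is gained by selecting sample-compressed classifiers at random, and they hoped that the bound would guide learners to the best balance of its three terms. A risk bound alone cannot answer these questions, because it does not say which values of the three terms are attainable. That requires a converse.

For single classifiers the converse has a long history (Floyd and Warmuth, 1995). Total binary classes of VC dimension $d$ have compression schemes of size $2^{O(d)}$ (Moran and Yehudayoff, 2016), and even of size about $d^2$ (Cai et al., 2026; see also Zhou et al., 2026). Two obstacles are known.

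- Compression gives the optimal rate $d/m$ when the scheme is *stable* (Bousquet et al., 2020), but stable schemes may need $\Omega(d^2)$ examples (Hanneke and Shaeiri, 2026).
- Some learnable partial classes, and some learnable multiclass classes, have no scheme of bounded size (Alon et al., 2021; Pabbaraju, 2024). For them, learning and compression are equivalent only up to logarithmic factors (David et al., 2016).

In this paper, we show that both obstacles disappear in the PAC-Bayes setting, and we find the price of keeping the compression size small. With $k$ examples and no divergence, a class of dimension $d$ allows an empirical risk of order $d/k$. We prove that $K$ nats divide this risk by $2^{\Theta(\sqrt{K/d})}$ in the worst case, until the exponent saturates at order $k/d$. In particular, fitting all $m$ examples costs $\Theta(d\ln^2(m/k))$ nats when $d\ln(m/d)\ll k\ll m$, and only $O(d)$ nats when $k$ is a constant fraction of $m$. The lower bounds of Alon et al. (2021) and Pabbaraju (2024) are of order $(\ln m)^{1-o(1)}$ and count examples and bits together. Ours separates the two resources and allows arbitrary posteriors and training errors.

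The converse also settles a question about learning itself. The optimal risk $O((d+\ln(1/\delta))/m)$ was first obtained by Hanneke (2016). Larsen (2023) and Rawal and Zhivotovskiy (2026) obtained it with simpler learners, and Aden-Ali et al. (2023b) obtained it without uniform convergence. Hanneke and Wang (2026) study a different information measure for optimal learners. The optimal leading constant is known for the *expected* risk (Haussler et al., 1994; Li et al., 2001), but the algorithm that attains it can be far from optimal at high confidence (Aden-Ali et al., 2023a). We obtain what is, to our knowledge, the first high-confidence bound for all VC classes with the optimal leading constant, both in $d$ and in $\ln(1/\delta)$.

Our upper bounds apply to total binary classes in particular. The class that makes the trade-off tight is partial, or multiclass, so we do not settle the conjecture of Floyd and Warmuth on schemes of size $O(d)$.

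Sections 2 and 3 give the definitions and recall the PAC-Bayes theorem for sample compression. Section 4 contains the main result, Theorem 3, and its proof. Section 5 characterizes learnability, and Section 6 derives the sharp risk bound. Section 7 compares stochastic averages with single classifiers. Section 8 shows that the squared logarithm comes from not knowing the inputs. We conclude in Section 9.

## 2. Basic Definitions

The input space $\mathcal X$ and the output space $\mathcal Y$ are countable. This assumption only serves to avoid questions of measurability. A *classifier* is a function $\mathcal X\to\mathcal Y$. A *class* $\mathcal H$ is a set of *concepts*, which are functions from subsets of $\mathcal X$ to $\mathcal Y$. The class is *total* if every concept is defined on all of $\mathcal X$, and *binary* if $\mathcal Y=\{-1,+1\}$.

A finite set or sequence of examples $(x,y)$ is *realizable* if some concept is defined and correct on all of them. The VC dimension of a binary class is the largest size of a set of inputs on which every labeling is realizable. A distribution $D$ on $\mathcal X\times\mathcal Y$ is realizable if its samples are almost surely realizable. The risk of a classifier $f$ is $R(f)=\Pr_{(x,y)\sim D}(f(x)\ne y)$.

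Our constructions use the class only through the following quantity.

**Definition 1** *A class has* leave-one-out number *at most $d$ if there is a map $A$ from finite realizable sets $U$ to classifiers such that $A(U)$ makes no error on $U$ and*

$$\big|\{z\in U: A(U\setminus\{z\})\text{ errs on }z\}\big|\le d .$$

The one-inclusion graph algorithm shows that a binary class of VC dimension $d$ has leave-one-out number at most $d$ (Haussler et al., 1994; for partial classes, Alon et al., 2021).

For total multiclass classes, learnability is characterized by the DS dimension $d_{\rm DS}$ (Brukhim et al., 2022). A *pseudo-cube* is a finite nonempty set of label vectors in which every vector has, for each coordinate, a neighbor differing in that coordinate only. The DS dimension is the largest number of inputs on which the class realizes a pseudo-cube. Pabbaraju (2026) bounds the density of one-inclusion hypergraphs by this dimension. With the orientation argument of Daniely and Shalev-Shwartz (2014), this gives a leave-one-out number of $O(d_{\rm DS})$.

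Throughout, $d\ge1$ is an integer and $[m]=\{1,\dots,m\}$.

## 3. The PAC-Bayes Theorem in the Sample-Compression Setting

Let $S=\langle z_1,\dots,z_m\rangle$ be a training sequence. For $\mathbf i\subseteq[m]$, let $S_{\mathbf i}$ be the corresponding subsequence and let $\bar{\mathbf i}=[m]\setminus\mathbf i$. A *reconstruction function* maps $S_{\mathbf i}$ and a message $\sigma$ to a classifier $\mathcal R(\sigma,S_{\mathbf i})$. A *prior* has the form

$$P_S(\mathbf i,\sigma)=P_I(\mathbf i)\,P_{\mathcal M(S_{\mathbf i})}(\sigma),$$

where $P_I$ does not depend on $S$ and the distribution of the message depends on $S$ only through $S_{\mathbf i}$. Messages may be continuous. A *scheme* is a reconstruction function together with a prior. It has *size* at most $k$ if $|\mathbf i|\le k$ with prior probability one. It is *symmetric* if $P_I(\mathbf i)$ depends only on $|\mathbf i|$, which is the choice proposed by Laviolette and Marchand (2007).

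Let $e_S(\mathbf i,\sigma)$ be the number of errors of $\mathcal R(\sigma,S_{\mathbf i})$ on $S_{\bar{\mathbf i}}$. The pair $(\mathbf i,\sigma)$ is *consistent* if this number is zero. For a posterior $Q$ on such pairs, put

$$e_S(Q)=\mathop{\mathbf E}_{Q}\,e_S(\mathbf i,\sigma),\qquad s_Q=\mathop{\mathbf E}_{Q}\,|\mathbf i| .$$

The Gibbs risk $R(G_Q)$ is the $Q$-average of the risks of the reconstructed classifiers. Finally, let $Q^+$ be the distribution proportional to $|\bar{\mathbf i}|\,Q$, and let $\mathrm{kl}$ be the divergence between Bernoulli distributions.

**Theorem 2 (Laviolette and Marchand, 2007)** *Fix a scheme and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^m$, every $Q$ that gives no weight to $\mathbf i=[m]$ satisfies*

$$\mathrm{kl}\left(\frac{e_S(Q)}{m-s_Q}\,\Big\|\,R(G_{Q^+})\right)\le\frac{\mathrm{KL}(Q\|P_S)+\ln\frac{m+1}{\delta}}{m-s_Q}.$$

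This is their Theorem 3, with our $Q$ in the role of their re-scaled posterior. Their Theorem 9 removes the term $\ln(m+1)$ for posteriors with $e_S(Q)=0$. Leaving aside the confidence term, the resulting upper bound on the risk is within constant factors of $\min\{1,B_S(Q)\}$, where

$$B_S(Q)=\frac{e_S(Q)+\mathrm{KL}(Q\|P_S)}{m-s_Q}. \tag{1}$$

## 4. The Optimal Trade-off

We now state the main result.

**Theorem 3** *Let $d\le k\le m$ be positive integers, let $K\ge d$, and put*

$$\tau=\min\left\{\sqrt{K/d},\;k/d\right\}.$$

*(a) Every class of leave-one-out number at most $d$ has a symmetric scheme of size at most $k$ with the following property. For every realizable $S$ of length $m$, there is a posterior $Q$ with $\mathrm{KL}(Q\|P_S)\le K$ and*

$$e_S(Q)\le 320\,\frac{dm}{k}\,2^{-\tau/60}.$$

*If $\tau\ge 60\log_2(640m/k)$, the same holds with $e_S(Q)=0$.*

*(b) There is a binary class $\mathcal H_d$ of VC dimension $d$, depending only on $d$, with the following property. For every scheme of size at most $k$, there is a realizable $S$ of length $m$ on which every posterior with $\mathrm{KL}(Q\|P_S)\le K$ has*

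$$e_S(Q)\ge\frac1{72}\,\frac{dm}{k}\,2^{-14\tau}-14K .$$

*The same holds for a total multiclass class of leave-one-out number at most $d$.*

Dividing by $m$ and letting $m$ grow gives the law stated in the abstract. Some correction of the type $-14K$ is unavoidable, since a uniformly random binary classifier fits $S$ at a cost of at most $m\ln2$ nats.

Note that, by part (b), a scheme that always achieves $e_S(Q)=0$ must satisfy

$$\min\left\{\sqrt{K/d},\;k/d\right\}\ge\frac1{14}\log_2\frac{dm}{1008\,kK}.$$

The first term of the minimum shows that $K=\Omega(d\ln^2(m/k))$ when $m/k$ is large. Part (a) matches this as soon as $k$ is a large multiple of $d\ln(m/d)$. The second term shows that this many examples are needed. For fixed $\eta>0$ and large $m/d$, even $K=d(m/d)^{1-\eta}$ nats leave $k=\Omega(\eta\, d\ln(m/d))$. Hence, around $k=d\ln(m/d)$, the information needed per dimension drops from a power of $m/d$ to a squared logarithm.

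The remainder of this section proves Theorem 3.

### 4.1 Constructing the Prior and the Posterior

Fix a map $A$ as in Definition 1 and a realizable $S$. For $J\subseteq[m]$, let $h_J$ be the result of applying $A$ to the set of examples in $S_J$. The first lemma is a weighted form of the sampling lemma of Gärtner and Welzl (2001).

**Lemma 4** *Let $J$ contain each $i\in[m]$ independently with probability $p_i<1$. Then*

$$\sum_{i=1}^m\frac{p_i}{1-p_i}\Pr(h_J\text{ errs on }z_i)\le d .$$

**Proof** At most $d$ indices $i\in J$ are such that $h_{J\setminus\{i\}}$ errs on $z_i$. Indeed, an example that is repeated in $S_J$ causes no such error, and Definition 1 applies to the others.

Let $\pi_i$ be the probability that $h_{J\setminus\{i\}}$ errs on $z_i$. This event is independent of the event $i\in J$, so $\sum_ip_i\pi_i\le d$. Since $h_J$ is correct on $S_J$, it errs on $z_i$ with probability $(1-p_i)\pi_i$. ■

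We call $p_i/(1-p_i)$ the *odds* of $i$. The next lemma uses multiplicative re-weighting, as in Freund (1995) and Clarkson (1995). Its point is that the uniform part of the weights is supplied by the prior and costs nothing. Only the excess weight is charged, and it accounts for $O(d)$ examples per round.

**Lemma 5** *For every $\alpha>0$ and every integer $r\ge1$, there is a symmetric scheme such that every realizable $S$ has a posterior $Q$ with*

$$\mathrm{KL}(Q\|P_S)\le23\,d\,r(r-1),\qquad s_Q\le\alpha m+15\,d\,(r-1),$$

*under which the expected number of errors on all of $S$ is at most $40\,d\,2^{-r}/\alpha$.*

**Proof** Put $\alpha_j=\alpha2^{-j}$. Under the prior, $J_1,\dots,J_r$ are independent, and $J_j$ contains each index independently with odds $\alpha_j$. The set $\mathbf i$ is their union. The message lists, for each example of $S_{\mathbf i}$, the sets $J_j$ that contain it. The reconstructed classifier is the plurality vote of $h_{J_1},\dots,h_{J_r}$. This is a symmetric scheme.

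The posterior draws the sets in order. Put $w_{j,i}=16^n$, where $n$ is the number of classifiers among $h_{J_1},\dots,h_{J_{j-1}}$ that err on $z_i$. Given the earlier sets, $J_j$ contains each $i$ independently with odds $\alpha_jw_{j,i}$.

Let $W_j=\sum_i(w_{j,i}-1)$ be the excess weight. Then $W_1=0$, and $W_{j+1}-W_j$ is $15$ times the total weight $w_{j,i}$ of the errors of $h_{J_j}$. By Lemma 4, its conditional expectation is at most $15d/\alpha_j$. Summing the geometric series gives

$$\mathbf E\,W_j\le 15d/\alpha_j\qquad(1\le j\le r+1). \tag{2}$$

*Size.* We have $\mathbf E|J_j|\le\alpha_j(m+\mathbf EW_j)$. Summing over $j$, and using Equation 2 for $j\ge2$, gives the bound on $s_Q$.

*Divergence.* If $p'$ and $p$ have odds $\alpha_jw$ and $\alpha_j$, with $w\ge1$, then

$$\mathrm{kl}(p'\|p)=p'\ln w-\ln\frac{1+\alpha_jw}{1+\alpha_j}\le\alpha_j\,w\ln w .$$

Each $w=w_{j,i}$ is either $1$ or between $16$ and $16^{j-1}$. Hence $w\ln w\le\frac{16}{15}(w-1)(j-1)\ln16$. By the chain rule and Equation 2,

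$$\mathrm{KL}(Q\|P_S)\le\sum_{j=1}^r16\,d\,(j-1)\ln16\le23\,d\,r(r-1).$$

*Errors.* If the vote errs on $z_i$, then at least $r/2$ voters do. In that case $w_{r+1,i}-1\ge4^r-1\ge\frac34\,4^r$. By Equation 2, the expected number of such $i$ is at most

$$\frac{15d\,2^{r+1}/\alpha}{\frac34\,4^r}=\frac{40\,d\,2^{-r}}{\alpha}.$$ ■

**Proof of Theorem 3(a)** We first explain how to enforce the size limit. If $s_Q\le k/2$, then the event $\{|\mathbf i|\le k\}$ has $Q$-probability at least $1/2$. Condition both the prior and the posterior on it. The scheme stays symmetric, the expected number of errors at most doubles, and, by the chain rule, so does the divergence.

For the first claim, apply Lemma 5 with $\alpha=k/(4m)$ and $r=1+\lfloor\tau/60\rfloor$. Then $s_Q\le k/4+d\tau/4\le k/2$. After conditioning, the divergence is at most $46\,d\,r(r-1)\le92\,d\,(\tau/60)^2\le K$. The expected number of errors is at most $320(dm/k)2^{-r}$, as required.

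For the second claim, take $\alpha=k/(8m)$ and $r=\lceil\log_2(40/\alpha)\rceil$, so that $r\le\tau/60$. The vote now makes at most $d$ errors in expectation. We put these errors in the compression sequence, as in Littlestone and Warmuth (1986).

To do so, add a set $J_0$ that, under the prior, contains each index independently with probability $\alpha$. The reconstruction function overwrites the vote with the labels of $S_{J_0}$. The posterior puts every error of the vote in $J_0$, and each other index with probability $\alpha$. No error remains.

This step adds at most $\alpha m+d$ to $s_Q$, so $s_Q\le k/4+15dr\le k/2$. It adds at most $d\ln(1/\alpha)\le dr$ to the divergence. After conditioning, the divergence is at most $46\,d\,r^2\le K$. ■

### 4.2 A Class for Which No Scheme Does Better

A *tournament* is a complete graph with directed edges. We say that $a$ *beats* $b$ if their edge is directed from $a$ to $b$. In our class, each example reveals the labels of the examples that it beats, and says nothing about the other labels.

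Given a tournament $\Gamma$ on $[N]$, take $d$ copies of it, called *blocks*. Choose a label $y_a\in\{-1,+1\}$ for each of the $dN$ vertices, and a sign $s_{ab}\in\{-1,+1\}$ for each edge $a\to b$. The input $x_a$ of vertex $a$ consists of $\Gamma$, the name of $a$ (including its block), and one coordinate for each edge incident to $a$. For an edge $a\to b$,

$$\text{the coordinate of }x_a\text{ is }s_{ab},\qquad\text{and the coordinate of }x_b\text{ is }s_{ab}\,y_b. \tag{3}$$

These choices define a concept. It maps each $x_a$ to $y_a$, maps one fixed extra input $x_0$ to $+1$, and is undefined elsewhere. Let $\mathcal H_d$ be the class of all such concepts, over all finite tournaments.

The VC dimension of $\mathcal H_d$ is $d$. The case $N=1$ shatters $d$ inputs. A shattered set of $d+1$ inputs would avoid $x_0$ and lie in the domain of one concept. It would therefore contain the inputs of two vertices $a\to b$ in one block. By Equation 3, every concept defined on both gives the second input the same label, namely the product of their two coordinates for that edge. So no such set is shattered.

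To obtain a total multiclass class, we follow Pabbaraju (2024) and let each concept output its own name wherever it was undefined. A learner that sees such a name outputs the named concept, and otherwise proceeds as for $\mathcal H_d$. A set containing a name causes at most one leave-one-out error, so the leave-one-out number is still at most $d$. The proof below applies unchanged to this class.

We need two standard facts. The first is a counting form of a theorem of Erdős (1963).

**Lemma 6** *Let $t\ge1$ be an integer, let $u\ge\max\{1000,20t^2\}$, and let $N=\lfloor2^tu\rfloor$. There is a tournament on $[N]$ in which, for every set $T$ of at most $t$ vertices, at least $u/3$ vertices outside $T$ beat all of $T$.*

**Proof** It suffices to treat $|T|=t$. In a uniformly random tournament, the number of vertices that beat all of $T$ is binomial, with mean $(N-t)2^{-t}\ge0.9u$. By the Chernoff bound, it is below $u/3$ with probability at most $e^{-u/9}$. The logarithm of the number of sets $T$ is at most

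$$t^2\ln2+t\ln u\le0.035u+0.05u<u/9 .$$

A union bound completes the proof. ■

The second is a special case of an inequality of Finner (1992).

**Lemma 7** *Let $g_1,\dots,g_n$ be nonnegative functions of finitely many independent random variables. If each variable affects at most two of the functions, then $\mathbf E\prod_bg_b\le\prod_b(\mathbf Eg_b^2)^{1/2}$.*

**Proof** Let $\mathbf E'$ denote expectation over one of the variables. By the Cauchy-Schwarz inequality, $\mathbf E'\prod_bg_b\le\prod_b(\mathbf E'g_b^2)^{1/2}$. The factors on the right satisfy the same hypothesis with one variable fewer, and they have the same second moments as the $g_b$. The lemma follows by induction. ■

**Proof of Theorem 3(b)** Put $t=\lceil6\tau\rceil$ and $u=4^{-t}m/k$. Since $\tau\ge1$, we have $6\le t\le7\tau$. It is enough to prove that $e_S(Q)\ge du/72-14K$, and this is trivial if $du<1000K$. So assume $du\ge1000K$. Then

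$$u\ge1000\,\tau^2\ge\max\{1000,20t^2\}.$$

Take the tournament of Lemma 6. It has $N\le2^{-t}m/k$ vertices, so $dN\le m$.

Choose all labels and signs independently and uniformly. Place the $dN$ examples $(x_a,y_a)$ at uniformly random distinct positions of $S$, and fill the other positions with $(x_0,+1)$. Then draw $(\mathbf i,\sigma)$ from the prior. A vertex is *selected* if its position is in $\mathbf i$. We bound the probability of the event

$$F=\{e_S(\mathbf i,\sigma)\le du/36\}.$$

*Few vertices are selected.* Let $\ell=\lceil td/2\rceil$. If $\tau=k/d$, then $\ell>k$, and it is impossible to select $\ell$ vertices. Otherwise $t^2d\ge36K$. Since $\mathbf i$ is independent of the placement, the probability of selecting at least $\ell$ vertices is at most

$$\binom{dN}{\ell}\Big(\frac km\Big)^{\ell}\le\Big(\frac{2e\,2^{-t}}{t}\Big)^{\ell}\le2^{-t^2d/2}\le e^{-12K}.$$

*Many labels then remain hidden.* Fix the placement and $\mathbf i$, with fewer than $\ell$ vertices selected. More than $d/2$ blocks contain fewer than $t$ selected vertices. Call an unselected vertex *free* if it beats every selected vertex of its block. By Lemma 6, the number $n$ of free vertices is at least $du/6$.

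Condition on the labels of the selected vertices and on the signs of all edges incident to them. These determine $S_{\mathbf i}$. Condition also on $\sigma$, whose distribution depends only on $S_{\mathbf i}$. The classifier is now fixed, while the remaining labels and signs are still independent and uniform.

Let $b$ be free. By Equation 3, the label $y_b$ enters $x_b$ only through edges $a\to b$. For each such edge, $a$ is unselected, so $y_b$ is multiplied by a sign on which we have not conditioned. Hence $x_b$ is independent of $y_b$. The indicator $I_b$ of an error on $(x_b,y_b)$ therefore has mean at least $1/2$, and $\mathbf E\,4^{-I_b}\le5/8$.

Each remaining variable affects at most two of the $I_b$. Markov's inequality and Lemma 7, with $g_b=2^{-I_b}$, give

$$\Pr\Big(\sum_bI_b\le n/6\Big)\le2^{n/6}(5/8)^{n/2}\le e^{-n/9}\le e^{-du/54}\le e^{-18K}.$$

*From the prior to the posterior.* Free vertices lie outside $\mathbf i$, and $du/36\le n/6$. Hence

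$$\mathop{\mathbf E}_SP_S(F)\le e^{-12K}+e^{-18K}\le e^{-11K}.$$

Fix an $S$ with $P_S(F)\le e^{-11K}$. If $\mathrm{KL}(Q\|P_S)\le K$, then the data-processing inequality gives

$$Q(F)\ln\frac1{P_S(F)}\le K+\ln2 .$$

So $Q(F)\le1/2$, and consequently $e_S(Q)\ge du/72$. ■

## 5. PAC-Bayes Compression Characterizes Learnability

In Theorem 2, a large compression sequence costs little. Keeping a fixed fraction of the examples changes the denominator only by a constant factor. In this regime, one round of the construction is enough, and it gives much better constants. We say that a scheme has *rate* $p$ if, under $P_I$, each index belongs to $\mathbf i$ independently with probability $p$.

**Theorem 8** *Let a class have leave-one-out number at most $d$, and let $\lambda\in(0,1)$. For every $m$, there is a scheme of rate $1-\lambda^2$ such that every realizable $S$ satisfies*

$$P_S(\text{consistent})\ \ge\ (1-\lambda)^{d\lambda/(1-\lambda)}\ \ge\ \exp\Big(-\frac{d\lambda^2}{(1-\lambda)^2}\Big).$$

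*In particular, at rate $3/4$ the consistent pairs have prior weight at least $2^{-d}$.*

**Proof** Let $J$ and $J_0$ be independent sets, each containing every index independently with probability $1-\lambda$. Put $\mathbf i=J\cup J_0$, and let the message record membership in the two sets. Reconstruct $h_J$ and overwrite it with the labels of $S_{J_0}$.

Let $n$ be the number of errors of $h_J$ on $S$. Lemma 4 gives $\mathbf En\le d\lambda/(1-\lambda)$. The pair is consistent whenever $J_0$ contains these $n$ indices. By Jensen's inequality, this has probability

$$\mathbf E(1-\lambda)^n\ge(1-\lambda)^{\mathbf En}.$$

The second inequality of the theorem follows from $\ln\frac1{1-\lambda}\le\frac\lambda{1-\lambda}$. ■

A stable compression scheme of size $s$ has a similar property. A random subsequence of rate $p$ contains its compression set with probability at least $p^s$, an observation that underlies the analysis of Bousquet et al. (2020). Theorem 8 provides an exponent linear in $d$ even for classes whose stable schemes are quadratic in $d$ or do not exist.

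Let $\beta(\mathcal H)$ be the infimum of the numbers $\beta$ such that, for every $m$, some scheme of rate $3/4$ satisfies $P_S(\text{consistent})\ge2^{-\beta}$ on all realizable $S$. Equivalently, $\beta(\mathcal H)$ is the number of bits of divergence needed for zero training error.

**Corollary 9** *Every binary class of VC dimension $d$, total or not, satisfies*

$$d\log_2(8/7)\le\beta(\mathcal H)\le d .$$

*Every total multiclass class satisfies $\beta(\mathcal H)=\Theta(d_{\rm DS})$. In both settings, $\mathcal H$ is PAC learnable if and only if $\beta(\mathcal H)$ is finite.*

**Proof** The upper bounds follow from Theorem 8 and Section 2.

For the lower bounds, suppose that the class realizes a pseudo-cube on $m$ inputs. A shattered set is a special case. Draw the labels uniformly from the pseudo-cube. Given $S_{\mathbf i}$, the remaining labels are uniform on a pseudo-cube with $|\bar{\mathbf i}|$ coordinates. By induction on the number of coordinates, it has at least $2^{|\bar{\mathbf i}|}$ elements. So the probability of consistency is at most $\mathbf E\,2^{-|\bar{\mathbf i}|}=(7/8)^m$.

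The last claim holds because these dimensions characterize learnability (Alon et al., 2021; Brukhim et al., 2022). ■

To apply Theorem 2 at rate $3/4$, suppose that $m\ge23(d+1)$. By Hoeffding's inequality, the event $|\bar{\mathbf i}|<m/8$ has prior weight at most $e^{-m/32}\le2^{-d-1}$. Let $Q$ be the prior conditioned on consistency and on $|\bar{\mathbf i}|\ge m/8$. Then, on every realizable $S$,

$$B_S(Q)\le\frac{8(d+1)\ln2}{m}. \tag{4}$$

Hence the zero-error bound of Laviolette and Marchand certifies the optimal rate $O((d+\ln(1/\delta))/m)$ for all these classes.

## 6. A Risk Bound with the Optimal Leading Constant

We now tune $\lambda$. The learner draws one classifier from the posterior and keeps it. Bounds for a single draw go back to Blanchard and Fleuret (2007) and Catoni (2007). Here the single draw avoids the factor of two that a majority vote would cost.

**Theorem 10** *Let a class have leave-one-out number at most $d$. For every $m$ and every $\delta\in(0,1)$, there is a randomized learner whose output $f$ satisfies, for every realizable $D$,*

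$$\Pr\left(R(f)\le\frac{\big(d^{1/3}+\ln^{1/3}(1/\delta)\big)^3}{m}\right)\ge1-\delta .$$

*The probability is over $S\sim D^m$ and the learner's draw.*

**Proof** Use the scheme of Theorem 8, and draw $f$ from the prior conditioned on consistency. Put $K=d\lambda^2/(1-\lambda)^2$. For $\varepsilon\in(0,1)$,

$$\Pr(R(f)>\varepsilon)\le e^K\mathop{\mathbf E}_S\,P_S\big(\text{consistent and of risk}>\varepsilon\big).$$

Under the prior, once $\mathbf i$ is given, the classifier is independent of $S_{\bar{\mathbf i}}$. So the expectation is at most

$$\mathbf E(1-\varepsilon)^{|\bar{\mathbf i}|}=(1-\lambda^2\varepsilon)^m\le e^{-\lambda^2\varepsilon m}.$$

With $L=\ln(1/\delta)$, the failure probability is therefore at most $\delta$ when

$$\varepsilon m=\frac d{(1-\lambda)^2}+\frac L{\lambda^2}.$$

For $\lambda=L^{1/3}/(d^{1/3}+L^{1/3})$, the right-hand side equals $(d^{1/3}+L^{1/3})^3$. If this makes $\varepsilon\ge1$, there is nothing to prove. ■

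The bound never exceeds $4(d+L)/m$. It equals $(1+o(1))d/m$ when $L=o(d)$, and $(1+o(1))L/m$ when $d=o(L)$. The next theorem shows that the first of these constants is optimal, already for total binary classes. It adapts to high confidence the lower bound of Li et al. (2001) for the expected risk, from which we take the idea of using paths in trees.

**Theorem 11** *For every $\eta\in(0,1/4)$ there is a $C$ such that the following holds whenever $d\ge C$ and $m\ge Cd$. There is a total binary class of VC dimension $d$ for which every randomized learner, on some realizable $D$, has risk greater than $(1-4\eta)d/m$ with probability greater than $1/2$.*

**Proof** Since $\sum_{j\ge1}e^{-\eta j}>1/\eta-1/2$, we can fix $\ell$ with $\sum_{j=1}^{\ell}e^{-\eta j}\ge1/\eta-1$.

Consider a complete $b$-ary tree of depth $\ell$ in which each non-root node is *seen* independently with probability $1-e^{-\eta}<1/4$. Call the tree *regular* if every internal node has at least $b/2$ unseen children. By Hoeffding's inequality, it is irregular with probability at most $b^\ell e^{-b/8}$. Fix $b\ge2^{\ell+1}$ so that this is at most $1/\ell$.

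The inputs are the non-root nodes of $d$ such trees, together with one extra point. A concept is $+1$ exactly on one root-to-leaf path in each tree. No two nodes of one tree are shattered, so the VC dimension is $d$. Put $m'=(1+\eta)m$. Give each node probability $\eta/m'$ and give the remainder to the extra point, which is possible for large $C$.

Choose the target uniformly at random, and give the learner a Poisson number of examples with mean $m'$. The nodes that occur in the sample are then distributed as the seen nodes above.

In one tree, let $v$ be the deepest seen node of the target path, or the root if there is none. Let $g$ be the number of path nodes below $v$. Then $\Pr(g\ge j)=e^{-\eta j}$ for $1\le j\le\ell$, so $\mathbf Eg\ge1/\eta-1$.

Given the sample, the path is uniform among the paths through $v$ that are unseen below $v$. In a regular tree with $g\ge1$, there are at least $(b/2)^g$ such paths, and at most $b^{g-1}$ of them contain any given node below $v$. Each node below $v$ is thus positive with conditional probability at most $2^g/b\le1/2$. Either prediction at this node is wrong with at least the probability that the node is positive, and these probabilities sum to $g$.

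So the conditional expectation of the number of misclassified nodes in the tree is at least $g\cdot I(\text{regular})$, where $I$ is the indicator. This variable has mean at least $1/\eta-2$, and it is independent across the trees. Given the sample and the learner's random choices, the numbers of misclassified nodes in the trees are independent as well. All these variables are bounded in terms of $\eta$ alone.

Two applications of Chebyshev's inequality show that, for large $d$, more than $d(1/\eta-3)$ nodes are misclassified with probability at least $3/4$. The risk is then greater than $(1-3\eta)d/m'\ge(1-4\eta)d/m$.

A learner for $m$ examples can be run on the first $m$ examples of the Poisson sample. For large $C$, these exist with probability greater than $3/4$. Averaging over the target completes the proof. ■

Let $M(\varepsilon,\delta,d)$ be the smallest $m$ such that every total binary class of VC dimension $d$ has a randomized learner that, on every realizable $D$, achieves risk at most $\varepsilon$ with probability at least $1-\delta$.

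**Corollary 12** *Let $\varepsilon\to0$ and $\delta\le1/2$, and let $\ln(1/\delta)/d$ tend either to $0$ or to $\infty$. Then*

$$M(\varepsilon,\delta,d)=(1+o(1))\,\frac{d+\ln(1/\delta)}{\varepsilon}.$$

**Proof** Theorem 10 gives the upper bound. In the first regime, Theorem 11 with $m=\lfloor(1-4\eta)d/\varepsilon\rfloor$ gives the lower bound.

In the second regime, we use the classical two-concept argument. Take two concepts that differ only at a point of probability $(1+\eta)\varepsilon$. On one of them, the learner fails with probability at least $\frac12(1-(1+\eta)\varepsilon)^m$. In both regimes, $\eta>0$ is arbitrarily small. ■

## 7. Single Sample-Compressed Classifiers

We now measure what stochastic selection adds. A posterior concentrated on one pair $(\mathbf i,\sigma)$ has divergence $\ln(1/P_S(\mathbf i,\sigma))$. For a symmetric scheme this is at least $\ln\binom m{|\mathbf i|}$, so a large compression sequence is no longer cheap.

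**Corollary 13** *Let $m/d$ be larger than a suitable absolute constant. For every symmetric scheme, there is an $\mathcal H_d$-realizable $S$ on which every posterior $Q$ concentrated on a single pair with $\mathbf i\neq[m]$ has*

$$B_S(Q)\ge\frac{d\ln^2(m/d)}{400\,m}.$$

*Conversely, every class of leave-one-out number at most $d$ has a symmetric scheme for which some such posterior achieves $B_S(Q)=O(d\ln^2(m/d)/m)$ on every realizable $S$.*

**Proof** Put $K=d\ln^2(m/d)/400$ and $k=\lceil2K\rceil$. We use $\binom mj\ge2^j$ for $j\le m/2$.

If $|\mathbf i|>m/2$, the divergence is at least $|\bar{\mathbf i}|\ln2$, so $B_S(Q)\ge\ln2$. If $k<|\mathbf i|\le m/2$, the divergence is at least $K$. It remains to treat the pairs with $|\mathbf i|\le k$ and divergence at most $K$, if there are any.

Conditioning the prior on $|\mathbf i|\le k$ only lowers their divergence. Theorem 3(b) then provides an $S$ on which they all satisfy

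$$e_S(Q)\ge\frac{dm}{72k}\,2^{-14\sqrt{K/d}}-14K\ge\frac{dm}{72k}\Big(\frac md\Big)^{-1/2}-14K\ge K .$$

For the converse, use the zero-error construction of Theorem 3(a) with size $k=\lceil200\,d\ln(m/d)\rceil$ and divergence budget $k^2/d$. Every realizable $S$ has a consistent pair with $|\mathbf i|\le k$, whose message has $O(k\ln(m/d))$ bits. Take the prior that is uniform on index sets of size at most $k$, and uniform on the messages. That pair then has divergence $O(d\ln^2(m/d))$. ■

Let us compare this with Equation 4. Among symmetric schemes, the best worst-case bound has order $d\ln^2(m/d)/m$ for single classifiers, and order $d/m$ for stochastic averages. Symmetry matters here: the corollary does not cover a prior that sets aside a fixed hold-out set. There is also no conflict with Theorem 10, whose guarantee depends on the classifier having been drawn at random.

## 8. Reconstruction When the Inputs Are Known

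The class $\mathcal H_d$ hides its labels inside the inputs. We show that this is the only source of the squared logarithm for binary classes. If the reconstruction function is also given all $m$ inputs, then $d\ln(1/p)$ nats suffice at every rate $p$.

**Theorem 14** *Let $V\subseteq\{-1,+1\}^m$ have VC dimension at most $d$, and let $\mathbf i$ contain each index independently with probability $p$. There is a randomized map that, for every $v\in V$, recovers $v$ from $(\mathbf i,v_{\mathbf i})$ with probability at least $p^d$.*

**Proof** We combine the polynomial method (Smolensky, 1997) with a level-set argument of Haussler (1995). Let $U\subseteq V$, and let $U_{\mathbf i}$ be its set of restrictions to $\mathbf i$.

Every set $T$ of more than $d$ coordinates misses some pattern $a$, so $\prod_{i\in T}(v_i+a_i)$ vanishes on $U$. This expresses the monomial $\prod_{i\in T}v_i$ through monomials of lower degree. Hence the real functions on $U$ have a basis of $|U|$ monomials of degree at most $d$.

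The basis monomials whose variables all lie in $\mathbf i$ are linearly independent functions on $U_{\mathbf i}$. There are thus at most $|U_{\mathbf i}|$ of them, and so

$$\mathbf E\,|U_{\mathbf i}|\ge p^d\,|U| .$$

Now let $v$ be drawn from any distribution $\mu$ on $V$, and put $U^t=\{v:\mu(v)>t\}$. Guessing the most probable extension of $v_{\mathbf i}$ succeeds with probability

$$\mathbf E\sum_{a\in V_{\mathbf i}}\ \max_{v:\,v_{\mathbf i}=a}\mu(v)=\int_0^\infty\mathbf E\,|U^t_{\mathbf i}|\,dt\ \ge\ p^d\int_0^\infty|U^t|\,dt=p^d .$$

The minimax theorem gives a single randomized map that achieves this for every $v$. ■

The value $p^d$ cannot be improved. If $V$ consists of the vectors with exactly $d$ positive entries, the average success probability is at most $\sum_{j\le d}\binom mjp^j\big/\binom md$. This tends to $p^d$ as $m$ grows.

## 9. Conclusion

We have determined, up to constant factors and constants in the exponent, how training errors, compression size and divergence can be exchanged in the PAC-Bayes sample-compression bound. When a constant fraction of the examples may be kept, a divergence of the order of the dimension is necessary and sufficient. The framework of Laviolette and Marchand therefore characterizes learnability for total, partial and multiclass classes. It certifies the optimal rate, and it leads to the exact leading constant of the PAC sample complexity in the two extreme regimes of confidence.

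Two questions remain open. For total binary classes, we do not know whether the cost $d\ln^2(m/k)$ can be lowered to the cost $d\ln(m/k)$ that suffices when the inputs are known. At $k=O(d)$, this is a stochastic form of the sample compression conjecture. Also, when $\ln(1/\delta)$ is proportional to $d$, Theorem 10 is optimal only up to a constant factor, and the exact constant is unknown.
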